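# Label noise without a step size recovers low-rank matrices near the counting bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Label-noise SGD on a two-layer linear network recovers a low-rank matrix by drifting toward flat interpolators. This drift is an Itô correction, and it disappears if the step size tends to zero while the noisy labels are held fixed. We show that a second regularizing effect remains. It is of fourth order in the noise amplitude, comes from commutators of the sensing matrices, and attracts the network to the singular point of the interpolation set. As a consequence, gradient flow with white label noise and rare small label pulses recovers a rank-$r$ matrix of size $d\times d$ from $r(2d-r)+O(d^{2/3})$ Gaussian measurements, starting from a nearly balanced factorization of any matrix. This matches the number of degrees of freedom to leading order. At such sample sizes the target is not the flattest interpolator.

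## 1 Introduction

The accepted explanation for the benefit of label noise is flatness. Once the data are fitted, label-noise SGD slowly decreases the trace of the Hessian (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022a). Stéphanovitch & Stromme (2026) showed that in matrix sensing this motion minimizes a weighted nuclear norm, and so recovers a rank-$r$ target from $Crd$ measurements.

This mechanism needs both noise and a finite step. If $\rho_i$ is the $i$th residual, the Itô and Stratonovich forms of the noise $\sum_i\nabla\rho_i\,d\beta_i$ differ by a multiple of $\nabla\sum_i\|\nabla\rho_i\|^2$, which is exactly the flatness drift. If each perturbation is held for many steps, training approaches the Stratonovich equation and the drift is lost. We therefore ask:

*Does label noise still regularize when the step size is zero?*

For diagonal networks it does not. Their gradient fields commute, so perturbing the labels never changes the interpolator to which gradient flow returns. For matrix networks we find that it does, and that the remaining effect needs fewer measurements than flatness.

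### 1.1 Main contributions

Our starting point is a technical step of Stéphanovitch & Stromme (2026). They prove by transversality that every incorrect balanced interpolator is a regular point of the interpolation set. Thus singularity identifies the target as soon as $n>r(2d-r)$. We show that label noise detects this singularity.

**Theorem 1 (informal).** *Take $r(2d-r)+O(d^{2/3})$ Gaussian measurements and nearly balanced factors. Gradient flow with weak white label noise carries interpolators near the target to the target. If the labels also receive rare small random pulses, it recovers the target from every initial matrix.*

The noise is independent of the data and of the trajectory. There is no penalty, rank constraint or stopping rule. To our knowledge, this is the first guarantee for unregularized over-parameterized gradient training with the optimal leading constant in the sample size. The main tool is an exact dissipation law (Proposition 4), which expresses the fourth-order drift of the weight norm as minus a sum of squares.

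### 1.2 Related work

**Noise and slow dynamics.** Li et al. (2022a), building on Katzenberger (1991), derive the motion along a manifold of minima at second order in the noise; see also Shalova et al. (2024). For our dynamics that motion is zero. The shrinkage in Pesme et al. (2021), the decreasing determinant in Varre et al. (2024), and the stochastic collapse of Chen et al. (2023) all concern Itô noise. Menon et al. (2026) and Larsson (2026) study geometric biases of Langevin noise added to the weights.

**Commutators.** Gunasekar et al. (2017) observed that non-commuting measurements let suitable residuals steer a factorization in all directions, an idea we use for the pulses. Li et al. (2022b) identify commuting parametrizations with mirror flows. Marcotte et al. (2023) obtain conservation laws from the Lie algebra of the gradient fields. Our dynamics obey all of these laws.

**Sample thresholds.** Rank minimization recovers a fixed target from $r(2d-r)+1$ measurements (Eldar et al., 2012). The nuclear norm needs about three times as many when $r\ll d$ (Amelunxen et al., 2014). Flatness reduces to a weighted nuclear norm (Gatmiry et al., 2023; Ding et al., 2024). The guarantees of Li et al. (2018) and Jin et al. (2023) for small initialization require restricted isometry.

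## 2 Noisy gradient flow recovers where flatness fails

### 2.1 Setting and dynamics

**Measurements.** Fix $M_\star\in\mathbb R^{d\times d}$ of rank $1\le r<d$, and put $p=r(2d-r)$. The matrices $A_1,\dots,A_n$ have independent standard Gaussian entries. Write $\mathcal A(M)=(\langle A_i,M\rangle)_i$, $y=\mathcal A(M_\star)$, and $\Gamma=\{M:\mathcal A(M)=y\}$.

**Model and initialization.** We train $M=UV^{\mathsf T}$ with $W=\binom UV\in\mathbb R^{2d\times m}$ and $m\ge2d$. Given any $M_0$ and $c\in(0,1]$, choose factors with

$$U_0V_0^{\mathsf T}=M_0,\quad U_0U_0^{\mathsf T}=(c^2I+M_0M_0^{\mathsf T})^{1/2},\quad V_0V_0^{\mathsf T}=(c^2I+M_0^{\mathsf T}M_0)^{1/2}.$$

The imbalance $U_0^{\mathsf T}U_0-V_0^{\mathsf T}V_0$ then has nonzero eigenvalues $\pm c$. Small $c$ does not mean small factors: for $M_0=\alpha^2I$, all their singular values exceed $\alpha$.

**Dynamics.** With $\rho_i=\langle A_i,M\rangle-y_i$ and independent Brownian motions $\beta_i$, we study the Stratonovich equation

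$$dW=-\sum_i(\rho_i-\zeta_i(t))\nabla\rho_i\,dt+\sqrt2\,\sigma\sum_i\nabla\rho_i\circ d\beta_i.\tag{1}$$

This is gradient flow on the labels $y+\zeta+\sqrt2\sigma\dot\beta$. It conserves the imbalance and $\det(WW^{\mathsf T})$. It does not explode, since the drift of $\|W\|^2$ is at most $C(1+\|W\|^2)$. By the Wong–Zakai theorem, it is the limit of gradient descent with piecewise constant label noise when the step size vanishes before the holding time does.

**Pulses.** Either $\zeta=0$, or $\zeta$ consists of *$(b,s_0)$-pulses*. In the latter case a fair coin is tossed at each time $t_j=js_0/\sigma^4$, $j\ge1$. On heads, we set $\zeta_i(t_j+t)=b\int_0^t\tanh\beta_i'(u)\,du$ for $0\le t\le1$, with fresh Brownian motions $\beta'_i$. At all other times $\zeta=0$.

### 2.2 Main recovery theorem

Unlabelled matrix norms are Frobenius norms. Constants $a,C>0$ may depend on $M_\star$ and $\mathcal A$ and may change between lines. They never depend on $c$, except in Appendix B.

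**Theorem 1.** *Suppose $p+\min\{2d,\,500d^{2/3}\}\le n<d^2$. Almost surely over the sensing matrices, the following hold.*

*(a) Let $\zeta=0$, $M_0\in\Gamma$, and $\epsilon_0:=c+\|M_0-M_\star\|\le a$. For every $s\ge C\epsilon_0$,*

$$\limsup_{\sigma\to0}\mathbb P\big(\|M(s/\sigma^4)-M_\star\|\ge C\sqrt c\big)\le e^{-a/\epsilon_0}+C(1+s)e^{-a/\sqrt c}.$$

*(b) Use $(b,s_0)$-pulses, with $b$ sufficiently small and then $s_0$ sufficiently small. There is $K<\infty$ such that for every $M_0\in\mathbb R^{d\times d}$, all sufficiently small $c$, and every $j\ge c^{-K}$,*

$$\limsup_{\sigma\to0}\mathbb P\big(\|M(t_j)-M_\star\|\ge C\sqrt c\big)\le c.$$

In both parts $M_0$ may be an incorrect interpolator, from which noiseless gradient flow never moves. The leading term $p$ cannot be improved, since for $n<p$ there is a continuum of rank-$r$ interpolators. The next result shows that flatness cannot explain the theorem.

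**Proposition 2 (The target is not the flattest interpolator).** *Fix $r$ and the nonzero singular values of $M_\star$, and let $d\to\infty$ with $p\le n\le p+rd/2$. With probability tending to one, no factorization of $M_\star$ minimizes the Hessian trace of the squared loss among interpolators.*

## 3 Why noise alone regularizes

We state the steps here and prove them in the appendices.

### 3.1 Commutators produce a slow diffusion

Put $P=WW^{\mathsf T}$, $J=\operatorname{diag}(I,-I)$ and $\tilde A=\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$. Let $\mathsf G$ be the identity component of $\{g:gJg^{\mathsf T}=J\}$, acting by $P\mapsto gPg^{\mathsf T}$. We identify an element $\xi$ of its Lie algebra $\mathfrak g$ with the vector field $P\mapsto\xi P+P\xi^{\mathsf T}$, which acts on functions by differentiation.

Let $X_i$ be the field of $\tilde A_i$. Since $\nabla\rho_i=\tilde A_iW$, the generator of $P$ between pulses is

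$$\mathcal L=\sigma^2\Delta-\mathcal D,\qquad\Delta=\sum_iX_i^2,\qquad\mathcal D=\sum_i\rho_iX_i.$$

The commutator $Y_{ij}=[X_i,X_j]$ is the field of a skew-symmetric matrix, so it annihilates functions of the eigenvalues of $P$. Direct differentiation gives

$$H_{ij}:=X_i\rho_j=\operatorname{tr}(\tilde A_i\tilde A_jP),\qquad\tau_{ijk}:=Y_{ij}\rho_k=\langle\{A_i,A_j,A_k\},M\rangle,\tag{2}$$

where $\{A,B,C\}=(AB^{\mathsf T}-BA^{\mathsf T})C-C(A^{\mathsf T}B-B^{\mathsf T}A)$ is the upper right block of $[[\tilde A,\tilde B],\tilde C]$.

The process stays in the $\mathsf G$-invariant set

$$\mathcal P_c=\{P\succeq0:PJP=c^2J\}=\{\tilde M+(c^2I+\tilde M^2)^{1/2}:M\in\mathbb R^{d\times d}\}.\tag{3}$$

To see the equality, write $P=E+\tilde M$ with $E$ block diagonal; the condition becomes $(E+\tilde M)(E-\tilde M)=c^2I$. Let $\Gamma_c\subset\mathcal P_c$ be the set where $M\in\Gamma$, and let $\Phi:\mathcal P_c\to\Gamma_c$ be the endpoint map of noiseless gradient flow.

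An orthogonal recombination of the measurements preserves $\Delta$ and $\mathcal D$. When computing at a given point, we therefore assume $H=\operatorname{diag}(h_1,\dots,h_n)$ there.

**Proposition 3 (Slow diffusion).** *Fix $c\in(0,1]$ and let $\zeta=0$. Suppose $P(0)\to P$ in $\mathcal P_c$ and $\sigma^4t\to s>0$ as $\sigma\to0$. Then $P(t)$ converges in law to the value at time $s$ of a diffusion on $\Gamma_c$ started at $\Phi(P)$. Its generator is*

$$\mathcal G=\sum_{i<j}\frac{R_{ij}^2}{h_i+h_j}+Z_0,\qquad R_{ij}=Y_{ij}-\sum_k\frac{\tau_{ijk}}{h_k}X_k,\qquad Z_0\in\mathfrak g,\tag{4}$$

*with all coefficients frozen at the point of evaluation. In a fixed basis of $\mathfrak g$, the coefficients of $\mathcal G$ do not depend on $c$ or $y$. They are smooth functions of $P$ on $\{H\succ0\}$, homogeneous of degree $-1$.*

We write $\mathcal E(f)=\sum_{i<j}(R_{ij}f)^2/(h_i+h_j)$, so that $\mathcal G\psi(f)=\psi'(f)\mathcal Gf+\psi''(f)\mathcal E(f)$.

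### 3.2 Measurements with zero label dissipate the norm

Let $N=\frac14\operatorname{tr}P$, so that $X_iN=\rho_i+y_i$.

**Proposition 4 (Dissipation law).** *At a point where $H\succ0$ and $\mathcal A(M)=0$, we have $\mathcal E(N)=0$ and*

$$\mathcal GN=-\sum_{i<j}\sum_k\frac{\tau_{ijk}^2}{h_k(h_i+h_j+h_k)}.\tag{5}$$

The sign has a simple explanation. If $y=0$ and $\zeta=0$, then (1) is reversible for the Gaussian measure $e^{-N/\sigma^2}dW$, so weak noise favors the smallest accessible norm. Commuting fields reach only an $n$-dimensional leaf, on which the interpolator already has the least norm. Non-commuting fields reach a whole orbit of $\mathsf G$.

### 3.3 The target is a trap

Although $y\neq0$, there are $n-p$ independent combinations of the measurements that annihilate both singular spaces of $M_\star$. They have zero label and act only on the unwanted part of the factors. Near the target, (5) should therefore apply to that part.

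Let $P_\star\in\mathcal P_0$ correspond to $M_\star$; it has rank $r$. On a small neighborhood of $P_\star$, define the smooth function

$$F(P)=\tfrac14\sum_{k>r}\lambda_k(P),$$

with eigenvalues in decreasing order. Sublevel sets of $F$ are always taken inside this neighborhood.

**Proposition 5 (Drift near the target).** *On $\Gamma_c$ near $P_\star$,*

$$F\asymp\|P-P_\star\|\asymp c+\|M-M_\star\|,\qquad\mathcal E(F)\le CF^2,\qquad\mathcal GF\le CF.$$

*Moreover, there is a constant $C_1$ such that $\mathcal GF\le-a$ wherever $F\ge C_1c$.*

The inward speed stays bounded below while the fluctuations shrink. The diffusion thus arrives in bounded time and, with high probability, stays for a time exponential in a power of $1/c$.

### 3.4 No other interpolator holds the process as long

With pulses, the states $P(t_j)$ converge as $\sigma\to0$ to a Markov chain $(P_j)$ on $\Gamma_c$. One *round* consists of a possible pulse, the map $\Phi$, and the diffusion run for time $s_0$. Let $\mathcal S=\{F\le\sqrt c\}$.

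**Proposition 6 (Polynomial hitting time).** *For $b,s_0$ as in Theorem 1(b) and small $c$, the expected number of rounds needed to reach $\mathcal S$ from $P$ is at most $CN(P)+c^{-C}$. Here $C$ may depend on $b$ and $s_0$.*

Because incorrect interpolators are regular, $O(\log(1/c))$ favorable pulses lead from any bounded set to the trap. Comparing this hitting time with the much longer holding time gives Theorem 1(b).

## 4 Discussion and future work

Label noise has two separate implicit biases in matrix networks. The one caused by discretization selects flat interpolators. The one caused by non-commutativity selects singular interpolators, and it needs fewer measurements.

Our result has three limitations. First, the constants depend on the instance, and we make no claim of running time polynomial in $d$. Second, the imbalance is conserved and our accuracy depends on it, whereas Stéphanovitch & Stromme (2026) allow any full-rank initialization. Third, we prove global recovery only with pulses. They serve only to make exploration provable, and whether white noise alone suffices is open.

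## A Generic sensing matrices have enough commutators

Let $T_M$ be the tangent space at $M$ to the matrices of the same rank, so that $T_M^\perp=\{Z:\tilde Z\tilde M=0\}$. Put $\mathcal T=T_{M_\star}$, $\mathfrak a=\operatorname{span}(A_i)$ and $\mathfrak b=\mathfrak a\cap\mathcal T^\perp$. We write $M_\perp$ for the projection of $M$ onto $\mathcal T^\perp\cong\mathbb R^{(d-r)\times(d-r)}$.

**Lemma 7.** *Under the hypothesis of Theorem 1, almost surely:*

1. *$\mathcal A$ is onto and is injective on $\mathcal T$. In particular, $\dim\mathfrak b=n-p$.*
2. *$\mathfrak a\cap T_M^\perp=0$ for all $M\in\Gamma\setminus\{M_\star\}$ and all nonzero $M\in\ker\mathcal A$. Also, $\mathfrak b\cap T_M^\perp=0$ for all nonzero $M\in\mathcal T^\perp$ orthogonal to $\mathfrak b$.*
3. *$\mathfrak a$ and its triple products span $\mathbb R^{d\times d}$. Likewise, $\mathfrak b$ and its triple products span $\mathcal T^\perp$.*

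*Proof.* Item 1 holds because Gaussian matrices have full rank. By rotational invariance, $\mathfrak b$ is a uniformly random subspace of $\mathcal T^\perp$.

Item 2 is the argument of Stéphanovitch & Stromme (2026). On rank-$k$ matrices other than $M_\star$, the map $(\mathcal A,M)\mapsto\mathcal A(M-M_\star)$ is a submersion in $\mathcal A$. Parametric transversality gives $\mathcal A(T_M)=\mathbb R^n$ at all its zeros, for almost every $\mathcal A$. The same argument with target zero applies to $\mathfrak a$, and to $\mathfrak b$ inside $\mathcal T^\perp$.

The spanning property in item 3 is Zariski open and passes to larger subspaces. It therefore suffices to give examples in $\mathbb R^{q\times q}$, $q\ge2$, of dimension at most $2q-1$ and at most $500q^{2/3}$. The first also covers $\mathfrak a$, since $n\ge2d-1$.

Let $I,I'$ be disjoint sets of rows and $L,L'$ disjoint sets of columns. If $A,B,C$ are supported on $I\times L'$, $I'\times L'$ and $I'\times L$ respectively, then $\{A,B,C\}=AB^{\mathsf T}C$. In particular, matrix units satisfy $\{E_{i1},E_{11},E_{1j}\}=E_{ij}$ for $i,j\ge2$. So the first row and column give the first example.

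For the second, put $u=\lfloor(q/2)^{1/3}\rfloor$ and cover $\{1,\dots,q\}$ by at most 16 sets of size $u^3\le q/2$. For each pair $I,L$ of these sets, choose $I',L'$ as above of the same size. On the three blocks, take all matrices of the respective forms $E\otimes I_u\otimes I_u$, $I_u\otimes E\otimes I_u$ and $I_u\otimes I_u\otimes E$, with $E\in\mathbb R^{u\times u}$. Their triple products span the block $I\times L$. The total dimension is at most $16^2\cdot3u^2\le500q^{2/3}$. ∎

We fix such an instance through Appendix D. For $P\in\mathcal P_c$ and $Z=\mathcal A^*v$, equations (2) and (3) give

$$v^{\mathsf T}Hv=\operatorname{tr}\big(\tilde Z^2(c^2I+\tilde M^2)^{1/2}\big)\ge2c\|Z\|^2.\tag{6}$$

When $c=0$, the left side vanishes exactly when $Z\in T_M^\perp$.

## B The fourth-order generator

### B.1 Constructing a corrector

Fix $c>0$ and let $\phi_t$ be the flow of $-\mathcal D$ on $\mathcal P_c$. Along it $\dot\rho=-H\rho$. By (6), the residual decays exponentially and $\phi_t\to\Phi$. Differentiating the equations for $\rho$ and $M$ in the initial point, and applying Gronwall's inequality inductively, shows that the convergence is exponential in every $C^k$ norm on compact sets.

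For smooth $f$, put $f_0=f\circ\Phi$, $u_i=X_if_0$ and $\Lambda_{ij}=Y_{ij}f_0$. Applying $X_i$ to $\mathcal Df_0=0$ gives $\mathcal Du+Hu=-\Lambda\rho$. Let $\dot E_t=-H(\phi_t)E_t$ with $E_0=I$, and set $\omega=-\int_0^\infty E_t^{\mathsf T}\Lambda(\phi_t)E_t\,dt$. This matrix is smooth and skew-symmetric, and

$$\mathcal D\omega+H\omega+\omega H=-\Lambda.\tag{7}$$

The difference $w=u-\omega\rho$ then satisfies $\dot w=Hw$ along $\phi_t$. It is bounded there, so $u=\omega\rho$. As $H$ is symmetric,

$$\Delta f_0=\sum_jv_j\rho_j,\qquad v_j=\sum_iX_i\omega_{ij}.$$

Hence $f_1=\int_0^\infty(\Delta f_0)\circ\phi_t\,dt$ is smooth and satisfies $\mathcal Df_1=\Delta f_0$. We obtain the exact identity

$$\mathcal L(f_0+\sigma^2f_1)=\sigma^4\Delta f_1.\tag{8}$$

Define $\mathcal Gf=\Delta f_1$ on $\Gamma_c$. The functions $z_j=X_jf_1-v_j$ satisfy $\sum_j\rho_jz_j=0$. Applying $X_k$ shows that $z=0$ on $\Gamma_c$. Applying $X_k^2$ then gives $2h_kX_kz_k=0$. Therefore

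$$\mathcal Gf=\sum_{i,j}X_jX_i\omega_{ij}=-\sum_{i<j}Y_{ij}\omega_{ij}.\tag{9}$$

### B.2 An explicit formula

Fix a point of $\Gamma_c$, and define there the numbers $\mu_k=X_kf/h_k$. Put $\hat f=f-\sum_k\mu_k\rho_k$. The function $f_0-\hat f$ vanishes on $\Gamma_c$. Its derivatives along the transverse fields $X_k$ vanish at our point, so the point is critical. By (7),

$$\omega_{ij}=-\frac{Y_{ij}\hat f}{h_i+h_j}=-\frac{R_{ij}f}{h_i+h_j}.\tag{10}$$

The Hessian $Q(Z,Z')=ZZ'(f_0-\hat f)$ is symmetric, and $Q(R_{ij},R_{ij})=0$ because $R_{ij}$ is tangent to $\Gamma_c$. Using $u=\omega\rho$ and writing $\gamma_k=\tau_{ijk}/h_k$, we get

$$\begin{aligned}Q(Z,X_k)&=\sum_l\omega_{kl}Z\rho_l-ZX_k\hat f,\\Q(Y_{ij},Y_{ij})&=2\sum_k\gamma_kQ(Y_{ij},X_k)-\sum_{k,l}\gamma_k\gamma_lQ(X_l,X_k).\end{aligned}\tag{11}$$

Define

$$\Theta_{ij}(Z)=ZY_{ij}\hat f+Q(Y_{ij},Z)+\big((ZH)\omega+\omega(ZH)\big)_{ij}.\tag{12}$$

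Differentiating (7) along $Z$ gives

$$(h_i+h_j)Z\omega_{ij}+\sum_k(Z\rho_k)X_k\omega_{ij}=-\Theta_{ij}(Z).$$

Take $Z=X_k$, then $Z=Y_{ij}$, and substitute in (9):

$$\mathcal Gf=\sum_{i<j}\frac1{h_i+h_j}\Big[\Theta_{ij}(Y_{ij})-\sum_k\frac{\tau_{ijk}\,\Theta_{ij}(X_k)}{h_i+h_j+h_k}\Big].\tag{13}$$

Up to first derivatives of $f$ along $\mathfrak g$, we have $\Theta_{ij}(Y_{ij})=R_{ij}^2f$ and $\Theta_{ij}(X_k)=0$. This gives (4). The formulas involve neither $c$ nor $y$. In a fixed basis, their divisions are the inverses of $H$ and of its twofold and threefold Kronecker sums. The stated smoothness and homogeneity follow, and (10)–(13) define $\mathcal G$ wherever $H\succ0$.

The diffusion can be realized as $g_sPg_s^{\mathsf T}$, where $g_s$ solves the SDE on $\mathsf G$ with the same coefficients. It stays in $\Gamma_c$, since every point of $\mathcal P_c$ interpolates some labels and hence $\mathcal G\rho_k=\mathcal E(\rho_k)=0$ everywhere.

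*Proof of Proposition 4.* Take $y=0$ and $f=N$. Then $X_kN=\rho_k$ and $Y_{ij}N=0$ identically, so $\mu=0$, $\omega=0$ and $Q(Z,X_k)=-Z\rho_k$. Thus

$$\Theta_{ij}(X_k)=-\tau_{ijk},\qquad\Theta_{ij}(Y_{ij})=-\sum_k\tau_{ijk}^2/h_k.\tag{14}$$

Substituting in (13) gives (5), and (10) gives $\mathcal E(N)=0$. ∎

### B.3 Confinement and convergence

**Lemma 8 (Inward drift at infinity).** *There is $R_0$ such that for $c\le1$, on $\Gamma_c\cap\{N\ge R_0\}$, we have $-C\le\mathcal GN\le-a$ and $\mathcal E(N)\le C$. Moreover, given a bound on $|\rho|$, we have $H\succeq aNI$ on $\mathcal P_c$ once $N$ is large.*

*Proof.* As $N\to\infty$ with $\rho$ bounded, $P/N$ approaches the compact set $\{P\in\mathcal P_0:N=1,\ \mathcal A(M)=0\}$. On this set $H\succ0$, by (6) and Lemma 7(2). Some $\tau_{ijk}$ is nonzero by (2) and Lemma 7(3), so $\mathcal GN<0$ by (5). The functions $H$, $\mathcal GN$ and $R_{ij}N=-\sum_k\gamma_ky_k$ are controlled by continuity and homogeneity: $H$ has degree one, while $\mathcal GN$ and $\gamma_k$ have degree zero. ∎

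In particular, the diffusion does not explode.

*Proof of Proposition 3.* On bounded time intervals, (1) converges to $\phi_t$. After a time that grows sufficiently slowly as $\sigma\to0$, the state therefore tends in probability to $\Phi(P)$. We restart there and stop on leaving a large ball.

Inside the ball,

$$\mathcal L|\rho|^6\le-a|\rho|^6+C\sigma^2|\rho|^4\le C\sigma^6.$$

Optional stopping shows that $\sup|\rho|\to0$ in probability over times $O(\sigma^{-4})$. Consequently $P(t)-\Phi(P(t))$ and $\Delta f_1-(\mathcal Gf)\circ\Phi$ tend to zero uniformly, in probability. By (8), the perturbed test function theorem applies to $\Phi(P(s/\sigma^4))$. ∎

## C The singular point attracts the diffusion

*Proof of Proposition 5.* Let $P\in\Gamma_c$, with $\epsilon=\|P-P_\star\|$ small.

**Step 1: comparing distances.** Let $M'$ be $M$ minus its best rank-$r$ approximation. Then $M'=M_\perp+O(\|M-M_\star\|^2)$. Since $M-M_\star\in\ker\mathcal A$ and $\ker\mathcal A\cap\mathcal T=0$,

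$$\|M'\|\asymp\|M_\perp\|\asymp\|M-M_\star\|.$$

The eigenvalues of $P$ are $\sqrt{c^2+s_k^2}\pm s_k$, where $s_k$ are the singular values of $M$. So $F\asymp c+\|M-M_\star\|$. Weyl's inequality gives $F\le C\epsilon$. The parametrization (3) is Lipschitz in $(c,M)$, which gives $\epsilon\le CF$.

**Step 2: the spectrum of $H$.** By (6), $\mathcal A^*$ maps $\ker H(P_\star)$ onto $\mathfrak b$. Hence $H(P)$ has $p$ *stiff* eigenvalues of order one and $n-p$ *soft* eigenvalues of size $O(\epsilon)$. After diagonalization, each soft measurement is $A_k=B_k+O(\epsilon)$, where the $B_k$ form a uniformly well-conditioned basis of $\mathfrak b$.

We claim that the soft eigenvalues are at least $a\epsilon$. Otherwise there is a sequence with $\epsilon\to0$ and unit vectors $v$ such that $v^{\mathsf T}Hv=o(\epsilon)$. Then $c=o(\epsilon)$ by (6). Along a subsequence,

$$\mathcal A^*v\to B\in\mathfrak b\setminus\{0\},\qquad(M-M_\star)/\epsilon\to D\in\ker\mathcal A\setminus\{0\}.$$

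So $M'/\epsilon\to D_\perp$, which is nonzero and orthogonal to $\mathfrak b$. Since $(c^2I+\tilde M^2)^{1/2}\succeq|\tilde M'|$, equation (6) yields $\operatorname{tr}(\tilde B^2|\tilde D_\perp|)=0$. This contradicts Lemma 7(2).

**Step 3: derivatives of $F$.** Let $Z,Z'$ range over the fields $X_k$ and $Y_{ij}$. Call such a field soft if all its indices are soft. We use three facts.

(i) Since $\tilde BP_\star=0$ for $B\in\mathfrak b$, soft fields have length $O(\epsilon)$ at $P$. For the same reason, $Z\rho_k=O(\epsilon)$ for soft $k$ and every $Z$. Thus $|\tau_{ijk}|\le C\min\{h_k,h_i+h_j\}$ for all indices.

(ii) The function $F$ vanishes on the orbit of $P_\star$, so $ZF$ and $ZZ'F$ are $O(\epsilon)$. Also $Y_{ij}F=0$ identically.

(iii) For soft $k$, the function $X_kF-\rho_k$ has value $O(\epsilon^2)$ and gradient $O(\epsilon)$ at $P$. Indeed, let $\Pi$ project onto the top $r$ eigenvectors of $P$, so that $\nabla F=(I-\Pi)/4$. For a measurement $B\in\mathfrak b$, whose label is zero, the function in question equals $-\frac12\operatorname{tr}(\Pi\tilde B\Pi P)$. This vanishes to second order at $P_\star$. Replacing $B_k$ by $A_k$ adds $O(\epsilon)$ multiples of smooth functions vanishing at $P_\star$.

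With $f=F$, these facts give $\mu_k=O(\epsilon)$ for every $k$. Hence

$$R_{ij}F=-\sum_k\mu_k\tau_{ijk}=O\big(\epsilon(h_i+h_j)\big).$$

So $\omega=O(\epsilon)$ and $\mathcal E(F)=O(\epsilon^2)$.

**Step 4: only soft indices matter.** All $\gamma_k$ are bounded, so every quantity in (11) and (12) is $O(\epsilon)$. By (i), the terms of (13) with a stiff index contribute $O(\epsilon)$.

For soft $Z$ and soft $i,j,k$, the three facts improve these bounds to

$$Q(Z,X_k)=-Z\rho_k+O(\epsilon^2),\qquad ZY_{ij}\hat f=O(\epsilon^2),\qquad(ZH)\omega=O(\epsilon^2).$$

For soft $i,j$ and stiff $k$, we also have $\gamma_k=O(\epsilon)$. Therefore (14) holds up to $O(\epsilon^2)$ with all indices restricted to be soft, and

$$\mathcal GF=-\sum_{i<j,\ k\ \text{soft}}\frac{\tau_{ijk}^2}{h_k(h_i+h_j+h_k)}+O(\epsilon).$$

**Step 5: bounding the sum below.** A product of three matrices is orthogonal to $M_\star$ if its first or last factor lies in $\mathcal T^\perp$. Expanding (2) for soft indices thus gives

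$$\tau_{ijk}=\langle\{B_i,B_j,B_k\},M_\perp\rangle+O(\epsilon^2).$$

Since $M_\perp$ is orthogonal to $\mathfrak b$, Lemma 7(3) implies $\sum\tau_{ijk}^2\ge a\|M_\perp\|^2-C\epsilon^4$. We conclude that

$$\mathcal GF\le-a\|M-M_\star\|^2/\epsilon^2+C\epsilon.$$

Both drift bounds now follow from Step 1. ∎

**Lemma 9 (Trapping).** *If the diffusion starts with $F=\epsilon\le a$, then*

$$\mathbb P\big(\text{it lies in }\mathcal S\text{ throughout }[C\epsilon,s]\big)\ge1-e^{-a/\epsilon}-C(1+s)e^{-a/\sqrt c}.$$

*Proof.* Let $a_0$ be the drift constant in Proposition 5, and take $a_1$ small. While $C_1c\le F\le2\epsilon$, the process $\exp(a_1\epsilon^{-2}(F+a_0t/2))$ is a supermartingale. Outside an event of probability $e^{-a_1/\epsilon}$, we therefore have $F\le C_1c$ before $F+a_0t/2$ reaches $2\epsilon$. This happens by time $4\epsilon/a_0$.

Next consider $\psi=e^{a_1F/c}$ on $\mathcal S$. Proposition 5 gives $\mathcal G\psi\le0$ where $F\ge C_1c$. Elsewhere, $\psi\le C$ and $\mathcal G\psi\le C$. By optional stopping, the probability of going from $F\le C_1c$ to $F=\sqrt c$ within time $s$ is at most $C(1+s)e^{-a_1/\sqrt c}$. ∎

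Lemma 9 and Propositions 3 and 5 prove Theorem 1(a).

## D Pulses make the attraction global

The law of a pulse has full support, in the supremum norm, on the compact set $\mathcal Z$ of paths that start at zero and have $b$-Lipschitz coordinates. Take $b,s_0\le1$. Let $\Psi_\zeta(P)$ be the result of applying the pulse $\zeta$ with $\sigma=0$, followed by $\Phi$.

White noise is negligible during a pulse as $\sigma\to0$. Proposition 3 and induction therefore give $P(t_j)\Rightarrow P_j$ for each $j$.

### D.1 Pulses preserve trapping and confinement

**Lemma 10.** *For small $b$ there is $\theta>0$ such that, uniformly over $\zeta\in\mathcal Z$, $c\in(0,1]$ and $P\in\Gamma_c$:*

1. *$\|\Psi_\zeta(P)-P_\star\|\le C\|P-P_\star\|^\theta$ for $P$ near $P_\star$.*
2. *For all large $R$, the map $\Psi_\zeta$ changes $\max\{N,R\}$ by at most $C/R$.*

*Proof.* (1) The trajectory from $P_\star$ stays in $\mathcal P_0$ and has rank $r$. On such matrices near $P_\star$, the difference $M-M_\star$ lies in $\mathcal T$ up to second order. Since $\mathcal A(\mathcal T)=(\ker H(P_\star))^\perp$, we have $|\rho|\asymp\|P-P_\star\|$ and $\rho^{\mathsf T}H\rho\ge a|\rho|^2$ there. For small $b$, this trajectory thus returns to $P_\star$ exponentially fast after the pulse.

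By Gronwall's inequality, a trajectory starting at distance $\epsilon$ is within $C\epsilon e^{Ct}+Ce^{-at}$ of $P_\star$ at time $t$, as long as the first term is small. At a suitable $t\asymp\log(1/\epsilon)$, this is a positive power of $\epsilon$. The Łojasiewicz length bound, applied along the compact set $\{W:WW^{\mathsf T}=P_\star\}$, bounds the remaining displacement by another positive power.

(2) Put $e=\rho-\zeta$. Then $\dot e=-He-\dot\zeta$ and $\dot N=-e^{\mathsf T}(\rho+y)$. The total increase of $|e|$ is at most the total variation of $\zeta$, including its final jump. So $e$ and $\rho$ are bounded. By Lemma 8, $H\succeq aRI$ where $N\ge R$. It follows that $\int|e|\mathbf 1_{N\ge R}\,dt\le C/R$, which proves the claim. ∎

The argument for (2) also bounds $N(\Phi(P(0)))$ in terms of $M_0$, uniformly in $c$.

Enlarge $R_0$ so that (2) applies for $R\ge R_0$. Let $\bar N=\chi(N)$, where $\chi$ is smooth, convex, constant on $[0,R_0]$, and equal to the identity beyond $R_0+1$. By Lemma 8, $\mathcal G\bar N$ and $\mathcal E(\bar N)$ are bounded. With Lemma 10, this shows that the one-round increments of $\bar N$ have uniformly bounded exponential moments.

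When $N(P_j)\to\infty$, the effect of a pulse on $N$ tends to zero. So does the probability that the diffusion reaches level $R_0+1$ during the round. Hence, for some $R=R(s_0)$,

$$\mathbb E[\bar N(P_{j+1})-\bar N(P_j)\mid P_j]\le-as_0\qquad\text{when }N(P_j)\ge R.\tag{15}$$

For small $\lambda>0$, expanding the exponential gives $\mathbb Ee^{\lambda\bar N(P_{j+1})}\le(1-a')\mathbb Ee^{\lambda\bar N(P_j)}+C'$, with $a',C'>0$ independent of $c$. Consequently

$$\sup_{c\le1}\ \sup_{j\ge1}\mathbb EN(P_j)<\infty.\tag{16}$$

### D.2 Every interpolator has a short route to the trap

Let $|g|$ be the distance from $g$ to the identity in a right-invariant Riemannian metric on $\mathsf G$. Define $\operatorname{dist}(P,P')=\inf\{|g|:P'=gPg^{\mathsf T}\}$.

On $\mathcal P_c$, a velocity $\dot M$ is produced by the field of $\tilde Z$, where $UU^{\mathsf T}Z+ZVV^{\mathsf T}=\dot M$. The length of a path is therefore at most

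$$C\int\frac{\|\dot M\|}{c+\sigma_{\min}(M)}\,dt.\tag{17}$$

**Lemma 11.** *Let $\mathcal K\subset\Gamma$ be compact, and let $\mathcal B\subset\Gamma$ be an open ball centered at $M_\star$. For $c\le1/2$, each point of $\mathcal K\setminus\mathcal B$ is joined to $\overline{\mathcal B}$ by a path for which (17) is $O(\log(1/c))$. These paths lie in a fixed compact set $\mathcal K'\subset\Gamma\setminus\{M_\star\}$.*

*Proof.* We stop all paths on reaching $\overline{\mathcal B}$. By compactness, it suffices to treat starting points near a given $M^0\ne M_\star$.

Suppose first that $M^0$ is invertible. By Lemma 7(2), $\Gamma\setminus\{M_\star\}$ is transverse to each fixed-rank manifold. Almost every segment from $M^0$ into $\mathcal B$, shortened if needed to avoid $M_\star$, is then transverse to them as well. Along it, the determinant has only simple zeros. This persists for nearby starting points, and $\sigma_{\min}\ge a|\det|$ gives the bound.

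Now suppose $\operatorname{rank}M^0=k<d$. Write a nearby $M$ in its singular bases as $\operatorname{diag}(\Sigma_1,\Sigma_2)$, with $\Sigma_1\succeq aI_k$ and $\Sigma_2\succeq0$. The relation $\ker\mathcal A+T_{M^0}=\mathbb R^{d\times d}$ persists uniformly at nearby rank-$k$ matrices. So some uniformly bounded $D\in\ker\mathcal A$ has lower right block $I$.

The Schur complement of $M+tD$ is $\Sigma_2+tI+O(t^2)$. Hence $\sigma_{\min}(M+tD)\ge at$ on a fixed interval $[0,t_0]$, and this segment contributes $O(\log(1/c))$. It ends in a fixed compact set of invertible interpolators, where the first case applies. ∎

**Lemma 12 (One favorable round).** *Fix $b$ and $\mathcal K'$. For small $\delta$ and then small $s_0$, there is $\pi>0$, independent of $c$, with the following property. Let $P,P'\in\Gamma_c$ with $\operatorname{dist}(P,P')\le2\delta$, and suppose the matrix $M$ of $P'$ lies in $\mathcal K'$. Then a round from $P$ ends within distance $\delta$ of $P'$ with probability at least $\pi$.*

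*Proof.* By (6), Lemma 7(2) and compactness, $H\succeq aI$ on a fixed neighborhood of all such $P'$, uniformly in $c\in[0,1]$.

By Lemma 7(3), the Lie algebra generated by the $\tilde A_i$ contains every $\tilde Z$, and hence equals $\mathfrak g$. Write $P'=gPg^{\mathsf T}$ with $|g|\le3\delta$. Factor $g$ by the Chow–Rashevskii theorem and realize the factors by successive bump functions. This gives a path $\dot g_t=\sum_iu_i(t)\tilde A_ig_t$ from $I$ to $g$ on $[0,1]$, with $u(0)=0$ and $\|u\|_{C^1}\to0$ as $\delta\to0$. For small $\delta$, the pulse

$$\zeta(t)=u(t)+\rho(g_tPg_t^{\mathsf T})$$

belongs to $\mathcal Z$ and moves $P$ exactly to $P'$.

A pulse within $\delta'$ of this one ends within distance $C\delta'$ of $P'$, by Gronwall's inequality on $\mathsf G$. The subsequent gradient flow moves at most $C\delta'$, since $H\succeq aI$. Choose $\delta'$ so that the total is at most $\delta/2$. By compactness and full support, the probabilities of $\delta'$-balls in $\mathcal Z$ have a positive lower bound.

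Finally, the SDE for $g_s$ has bounded coefficients on our neighborhood. For small $s_0$, it moves less than $\delta/2$ with probability at least $1/2$. ∎

### D.3 Completion of the proof

*Proof of Proposition 6.* Choose $R_1$ so that a diffusion started in $\{N\le R_0\}$ lies in $\{N\le R_1\}$ with probability at least $1/2$, at any given time up to one. This is possible because $\mathcal G\bar N\le C$. Put $\mathcal K=\{M\in\Gamma:\|M\|_*\le2R_1\}$, which covers $\{N\le R_1\}$. Choose $\mathcal B$ so small that Lemma 9 applies near $\overline{\mathcal B}$ with $e^{-a/\epsilon}\le1/4$ when $c$ is small. Then choose $\delta$ and $s_0$ by Lemmas 11 and 12, and $R$ by (15). From now on, constants may depend on $b$ and $s_0$.

Starting in $\{N\le R\}$, consider an attempt in three stages.

1. During a bounded run of tails, the chain enters $\{N\le R_1\}$. This has probability at least $a$, since by Lemma 8 the diffusion reaches $\{N\le R_0\}$ in bounded expected time.
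2. The chain follows waypoints spaced $\delta$ apart on the path from Lemma 11, unless it is already in $\mathcal B$. By Lemma 12, this has probability at least $\pi^{C\log(1/c)}$.
3. During another bounded run of tails, the chain enters $\mathcal S$. This has probability at least $a$, by Lemma 9.

An attempt lasts $O(\log(1/c))$ rounds and succeeds with probability at least $c^C$. At its end, $\mathbb E\bar N=O(\log(1/c))$. By (15) and optional stopping, reaching $\{N\le R\}$ takes at most $C\bar N$ rounds in expectation. Summing over attempts proves the proposition. ∎

*Proof of Theorem 1(b).* By Lemma 10(1), a pulse from $\mathcal S$ leaves $F\le Cc^{\theta/2}$, where we may assume $\theta\le1$. For small $c$, Lemma 9 then shows that a round from $\mathcal S$ ends outside $\mathcal S$ with probability at most $C\exp(-ac^{-\theta/2})$.

Let $k<j$. If $P_j\notin\mathcal S$, then the chain either avoided $\mathcal S$ during the last $k$ rounds or left it during one of them. Proposition 6, Markov's inequality and (16) give

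$$\mathbb P(P_j\notin\mathcal S)\le\frac{C(M_0)+c^{-C}}k+Ck\exp(-ac^{-\theta/2}).$$

Take $k=\lceil c^{-C-2}\rceil$ and $K=C+3$. For small $c$, the right side is at most $c$. On $\mathcal S$ we have $\|M-M_\star\|=O(\sqrt c)$, so the convergence $P(t_j)\Rightarrow P_j$ finishes the proof. ∎

## E Flatness misses the target

*Proof of Proposition 2.* All estimates hold with probability tending to one. At interpolation, the least Hessian trace over factorizations of $M$ is proportional to $\|S_L^{1/2}MS_R^{1/2}\|_*$, where $S_L=\sum_iA_iA_i^{\mathsf T}/(nd)$ and $S_R=\sum_iA_i^{\mathsf T}A_i/(nd)$ (Stéphanovitch & Stromme, 2026). Both matrices are $I+o(1)$ in operator norm.

If $M_\star$ minimizes this norm on $\Gamma$, some subgradient $Z$ lies in $\mathfrak a$. It satisfies

$$\|Z\|_{\rm op}\le1+o(1),\qquad\langle Z,M_\star\rangle=\|M_\star\|_*+o(1).$$

For each of the $r$ singular pairs $(u_k,v_k)$ of $M_\star$, it follows that $Zv_k=u_k+o(1)$ and $Z^{\mathsf T}u_k=v_k+o(1)$. So the projection of $Z$ onto $\mathcal T$ is $w+o(1)$, where $w=\sum_ku_kv_k^{\mathsf T}$.

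Add independent measurements until $n=p+\lfloor rd/2\rfloor$, and write $Z=\mathcal A^*z$. Let $G$ be the $n\times p$ Gaussian matrix of $\mathcal A|_{\mathcal T}$. Then $G^{\mathsf T}z=w+o(1)$ and $\sigma_{\min}(G)\ge\sqrt d/10$. The quantity $w^{\mathsf T}(G^{\mathsf T}G)^{-1}w$ has the law of $r/\chi^2_{n-p+1}$, so $|z|^2\ge(2-o(1))/d$.

All singular values of $\mathcal A$ are $(1+o(1))d$. Hence $\|Z\|^2\ge(2-o(1))d$, which contradicts $\|Z\|_{\rm op}\le1+o(1)$. ∎

## F Standard results used above

**Parametric transversality.** If a smooth family of maps is jointly transverse to a submanifold, then almost every member of the family is transverse to it.

**Chow–Rashevskii theorem.** If $\xi_1,\dots,\xi_n$ generate the Lie algebra of a Lie group, there is $q$ with the following property. For every $t>0$, the products of $q$ factors $\exp(t_k\xi_{i_k})$ with $|t_k|\le t$ cover a neighborhood of the identity.

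**Łojasiewicz length bound.** Let $L\ge0$ be real analytic with $L(W_\star)=0$. There are $C,\theta>0$ such that every gradient-flow trajectory starting at $W$ near $W_\star$ has length at most $CL(W)^\theta$.

**Perturbed test functions** (Ethier & Kurtz, 1986, §§3.9, 4.6, 4.8). Let $\mathcal G$ generate a nonexplosive diffusion with smooth coefficients, and let $x^\sigma$ be continuous processes with $x_0^\sigma\to x$ in probability. Suppose that for each ball, finite horizon and smooth $f$, there are adapted processes $u^\sigma,v^\sigma$ such that, until $x^\sigma$ leaves the ball:

- they are uniformly bounded, and $u^\sigma-\int v^\sigma ds$ is a martingale;
- $u^\sigma-f(x^\sigma)$ and $v^\sigma-\mathcal Gf(x^\sigma)$ tend to zero uniformly, in probability.

Then $x^\sigma$ converges in law to the diffusion started at $x$.

**Gaussian singular values.** With probability at least $1-2e^{-t^2/2}$, all singular values of a $k\times l$ standard Gaussian matrix with $k\le l$ lie within $\sqrt k+t$ of $\sqrt l$.
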